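\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\sets}[1]{\mathcal{#1}}
\newcommand{\neigh}[1]{\mathcal{N}_{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\nul}{null}

\begin{document}

\title{On a Local Test for Information-Preserving Functions of Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coordinate-wise function of a Markov random field (MRF) can preserve information only if each variable is determined by its own image and its neighbors. We ask how much can still be lost when this local test is passed, as a fraction of the trivial bound $N\log q$ for $N$ functions that are at most $q$-to-one. On a $k$-colorable graph the fraction is at most $1-1/k$. We show that this cannot be lowered for any $k$, even if the graph is triangle-free, $q=2$, and the field has the global Markov property. In contrast, for limits of strictly positive MRFs on triangle-free graphs, the fraction stays below a constant less than one that depends only on $q$. This follows from a reverse Han inequality that needs no bound on degrees or potentials. It does not extend to graphs with cliques of size at most three, on which such limits can lose $N-N^{1-c}$ out of $N$ bits for some $c>0$.
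\end{abstract}

\section{Introduction}

Two questions have long accompanied the study of functions of Markov chains: whether the Markov property survives, and whether information is lost~\cite{GT}. Geiger and Al-Bashabsheh~\cite{GA} carried both over to a Markov random field (MRF) $X=(X_1,\dots,X_N)$ on a graph $\graph$ that is observed through $Y_i=g_i(X_i)$. They showed that $Y$ can determine $X$ only if every $X_i$ is determined by $Y_i$ together with the neighbors of $X_i$. We call this condition the \emph{local test}. It is attractive because it involves one neighborhood at a time, but it is not sufficient~\cite[Ex.~6]{GA}.

Here we study how far the test can be turned into a guarantee. If the functions are at most $q$-to-one, then the loss $H(X|Y)$ never exceeds $N\log q$. On a $k$-colorable graph, passing the test reduces this bound by the factor $1-1/k$, and a clique of size $k$ attains equality. Since graphical models are usually chosen to have small cliques, one may hope that the clique size can take the place of $k$.

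The answer depends on both the cliques and the kind of Markov property. Our main construction gives, for every $k$, globally Markov fields on triangle-free graphs that come arbitrarily close to the coloring bound, with $q=2$. For strictly positive MRFs on triangle-free graphs and for their limits, we prove that $k$ can be replaced by a constant depending only on $q$. A second construction shows that this is no longer possible when cliques of size three are allowed. In both constructions $Y$ is itself a MRF on $\graph$, so lumpability does not make the test more reliable.

We fix notation in Section~\ref{sec:notation}, state the problem in Section~\ref{sec:problem}, and review related results in Section~\ref{sec:related}. Upper bounds on the loss appear in Section~\ref{sec:upper} and the constructions in Section~\ref{sec:lower}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Notation and Preliminaries}\label{sec:notation}

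Let $\graph=(\sets V,E)$ be a simple undirected graph with $N$ vertices. We write $\neigh i$ for the neighbors of $i$, and $\partial A$ for the vertices outside $A$ that have a neighbor in $A$. A graph is $K_t$-free if it has no clique of size $t$.

Each vertex carries a random variable $X_i$ with a finite alphabet. We put $X_A:=(X_i,\ i\in A)$ and $X_{\setminus i}:=X_{\sets V\setminus\{i\}}$. Entropy, mutual information, and relative entropy are denoted by $H$, $I$, and $D$. Logarithms are natural unless a base is shown. For a square matrix $M$, $M_A$ is the principal submatrix indexed by $A$, and $\nul M$ is the dimension of the kernel. The all-ones matrix of order $k$ is $J_k$.

\begin{defin}\label{def:fields}
The field $X$ is
\begin{enumerate}
\item a \emph{$\graph$-MRF} if each $X_i$ is conditionally independent of $X_{\setminus i}$ given $X_{\neigh i}$;
\item \emph{globally Markov} on $\graph$ if $X_A$ and $X_{A'}$ are conditionally independent given $X_S$, for every partition $(A,S,A')$ of $\sets V$ with no edge between $A$ and $A'$;
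\item a \emph{pairwise limit field} on $\graph$ if its probability mass function (PMF) is a limit of PMFs of the form~\eqref{eq:gibbs} on the same alphabets;
\item a \emph{pairwise Gibbs field} on $\graph$ if, for strictly positive potentials,
\begin{equation}\label{eq:gibbs}
p_X(x)\propto\prod_{i\in\sets V}\psi_i(x_i)\prod_{\{i,j\}\in E}\psi_{ij}(x_i,x_j).
\end{equation}
\end{enumerate}
\end{defin}

Each property implies those listed before it; note that conditional independence on finite alphabets is preserved under limits. On a triangle-free graph, the pairwise Gibbs fields are exactly the $\graph$-MRFs with a strictly positive PMF, by the Hammersley--Clifford theorem. See~\cite{Moussouris,Lauritzen} for these facts. Pairwise limit fields include fields of the form~\eqref{eq:gibbs} with nonnegative potentials, and uniform distributions on the minimizers of a pairwise energy.

As in~\cite{GA}, a \emph{lumping} consists of a $\graph$-MRF $X$ and functions $\{g_i\}$, and we set $Y_i:=g_i(X_i)$. It is \emph{lumpable} if $Y$ is a $\graph$-MRF and \emph{information-preserving} if $H(X|Y)=0$. For $q\ge2$, we speak of a \emph{$q$-lumping} if every preimage $g_i^{-1}(y_i)$ has at most $q$ elements.

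\section{Problem Statement and Motivating Examples}\label{sec:problem}

Define the local loss of a lumping by
\begin{equation}
\Lambda:=\sum_{i\in\sets V}H(X_i|Y_i,X_{\neigh i}).
\end{equation}
The local test is the condition $\Lambda=0$. Its necessity is derived in~\cite[Prop.~4]{GA} from the inequality $\Lambda\le H(X|Y)$, which is a conditional form of Han's inequality. We look for a bound in the other direction.

\begin{problem}[Reversing the Local Bound]
Given a class of $q$-lumpings, determine whether there is a constant $C\ge1$ such that
\begin{equation}\label{eq:reverse}
H(X|Y)\le\Big(1-\frac1C\Big)N\log q+\frac{\Lambda}{C}
\end{equation}
for all members of the class.
\end{problem}

An equivalent form of~\eqref{eq:reverse} is
\begin{equation}\label{eq:reverse2}
N\log q-\Lambda\le C\,\big(N\log q-H(X|Y)\big).
\end{equation}
It says that a fraction $1/C$ of the ambiguity that is resolved locally is also resolved globally. Allowing $\Lambda>0$ makes the problem meaningful for strictly positive fields, which pass the test exactly only if all $g_i$ are injective.

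\begin{example}[Large Cliques]\label{ex:clique}
Let $\graph$ be complete on $k$ vertices, let $X$ be uniform on the binary words of even weight, and let every $g_i$ be constant. Then $\Lambda=0$ and $H(X|Y)=(k-1)\log2$, so $C\ge k$.
\end{example}

\begin{example}[The Local Markov Property Can Be Vacuous]\label{ex:vacuous}
If every $X_i$ is a function of $X_{\neigh i}$, then $X$ is a $\graph$-MRF regardless of its other dependencies. On the path with five vertices, let $X_3$ be constant and let $X_1=X_2=X_4=X_5$ be a fair bit. This is a $\graph$-MRF, although $X_3$ does not separate the two halves of the path in the probabilistic sense. For this reason we require at least the global Markov property of our constructions.
\end{example}

\section{Previous Work on MRFs and Storage Codes}\label{sec:related}

Besides the local test, \cite[Prop.~4]{GA} gives a sufficient condition for information preservation on chordal graphs, which extends one for Markov chains~\cite{GT}. The size of the loss under the local test is not studied there.

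A set of words in which each symbol is a function of the neighboring symbols is called a storage code~\cite{Mazumdar}. By Example~\ref{ex:vacuous}, every storage code yields a $\graph$-MRF that passes the test. Rates above $1/2$ on triangle-free graphs were found in~\cite{CDR,BZ}. Rates approaching one were obtained in~\cite{BSY,HX}, and they also follow from the low-rank matrices on generalized Kneser graphs in~\cite{Haviv,GH}. These are the closest predecessors of Proposition~\ref{prop:global}. They rule out~\eqref{eq:reverse} on triangle-free graphs under the first notion in Definition~\ref{def:fields}, but they do not address the other three. We borrow from~\cite{Haviv,GH} the idea of building a low-rank matrix on a distance graph by interpolation. To reach the global Markov property, we must in addition keep all small principal submatrices close to full rank.

Two known upper bounds involve the clique size. First, an $\omega$-CNF formula has at most $2^{(1-1/\omega)N}$ isolated solutions~\cite{PPZ}. This gives~\eqref{eq:reverse} with $C=\omega$ if $q=2$, $\Lambda=0$, and $p_X$ factors exactly over cliques of size at most $\omega$. Proposition~\ref{prop:K4} shows that, for $\omega\ge3$, this bound extends neither to limits of such PMFs nor to $\Lambda>0$. Second, Rosenfeld~\cite{Rosenfeld} proved that $N$ nonzero real vectors whose non-orthogonality graph is triangle-free span at least $N/2$ dimensions. This limits the degeneracy of a convex quadratic energy, and Proposition~\ref{prop:upper} can be seen as a counterpart for arbitrary pairwise energies on bounded alphabets. Its proof combines the conditioning technique of~\cite{Montanari,RT} with a resampling step modeled on Shearer's argument for cuts in triangle-free graphs~\cite{Shearer}. The hypothesis on neighborhoods is the one used in~\cite{Alon} for independent sets.

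Alon and Szegedy~\cite{AS} used random tensor products to show that Rosenfeld's linear bound fails for sufficiently large constant clique size; see~\cite{CH} for an overview. The vectors needed for Proposition~\ref{prop:K4} come from applying random tensor products to a three-context Greenberger--Horne--Zeilinger configuration, a type of configuration discovered by Liu et al.~\cite{Liu}. We use these vectors only as a tool.

\section{Upper Bounds on the Information Loss}\label{sec:upper}

We begin with the entropy version of the standard independent-set bound for storage codes. It serves as a benchmark.

\begin{prop}\label{prop:color}
If $\graph$ is $k$-colorable, then every $q$-lumping on $\graph$ satisfies~\eqref{eq:reverse} with $C=k$.
\end{prop}

For pairwise limit fields, it is enough to color each neighborhood separately.

\begin{prop}\label{prop:upper}
Suppose that every $\neigh i$ induces an $r$-colorable subgraph of $\graph$, where $r\ge1$. Then every $q$-lumping of a pairwise limit field on $\graph$ satisfies~\eqref{eq:reverse} with
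\begin{equation}
C=4096\,r^2q^3\log_2q .
\end{equation}
\end{prop}

The constant does not involve $N$, the degrees, or the strength of the potentials. Triangle-free graphs, whose chromatic number is unbounded, are the case $r=1$.

\begin{cor}\label{cor:trianglefree}
Let $\graph$ be triangle-free, and let $X$ be a strictly positive $\graph$-MRF or a limit of such fields. Then every $q$-lumping of $X$ satisfies~\eqref{eq:reverse} with $C=4096\,q^3\log_2q$.
\end{cor}

\section{Lumpings That Pass the Test and Lose Information}\label{sec:lower}

We now show that neither hypothesis of Corollary~\ref{cor:trianglefree} can be relaxed by one step. Both constructions produce a field $Z$ with symbols in $\{0,\dots,q-1\}$ in which each $Z_i$ is a function of $Z_{\neigh i}$. To obtain a lumping, take an Ising model $U$ on $\graph$ that is independent of $Z$ and has a nonzero coupling on every edge, and set
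\begin{equation}\label{eq:lift}
X_i:=(Z_i,U_i),\qquad g_i(z_i,u_i):=u_i .
\end{equation}
This is a $q$-lumping with $\Lambda=0$ and $H(X|Y)=H(Z)$. Each property in Definition~\ref{def:fields} passes from $Z$ to $X$, and $U$ ensures that $\graph$ is minimal for $X$. The lumping is lumpable, and it even satisfies the sufficient condition $H(Y_i|Y_{\neigh i})=H(Y_i|X_{\neigh i})$ of~\cite[Prop.~2]{GA}.

The first construction also defeats stronger tests. For a globally Markov field, information preservation requires
\begin{equation}\label{eq:block}
H(X_A|Y_A,X_{\partial A})=0
\end{equation}
for every set $A$, since the left side equals $H(X_A|Y_A,X_{\sets V\setminus A})\le H(X|Y)$. The local test is the case $|A|=1$.

\begin{prop}\label{prop:global}
For all integers $k\ge2$ and $s\ge1$ and every $\varepsilon>0$, there are a triangle-free, $k$-colorable graph and a lumpable $2$-lumping of a globally Markov field on it such that~\eqref{eq:block} holds whenever $|A|\le s$, and
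\begin{equation}
H(X|Y)\ge\Big(1-\frac1k-\varepsilon\Big)N\log2 .
\end{equation}
\end{prop}

Thus, under the global Markov property, excluding triangles does not improve Proposition~\ref{prop:color} at all. The second construction keeps the field in the closure of the strictly positive MRFs and admits triangles instead.

\begin{prop}\label{prop:K4}
There are lumpable $q$-lumpings of pairwise limit fields on $K_4$-free graphs with $\Lambda=0$ and the following losses.
\begin{itemize}
\item For an absolute constant $c>0$, every $q\ge2$, and infinitely many $N$,
\begin{equation}\label{eq:K4a}
H(X|Y)\ge(N-N^{1-c})\log q .
\end{equation}
\item For every $k\ge2$ and $\varepsilon>0$, and all $q$ that are large enough in terms of $k$ and $\varepsilon$, the graph can be chosen $k$-colorable with
\begin{equation}\label{eq:K4b}
H(X|Y)\ge\Big(1-\frac1k-\varepsilon\Big)N\log q .
\end{equation}
\end{itemize}
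\end{prop}

Both sides of~\eqref{eq:reverse} are continuous in $p_X$, so Corollary~\ref{cor:trianglefree} and~\eqref{eq:K4a} give the exact threshold for strictly positive fields.

\begin{cor}
Fix $q\ge2$ and $t\ge3$. Inequality~\eqref{eq:reverse} holds with a common constant for all $q$-lumpings of strictly positive MRFs on $K_t$-free graphs if and only if $t=3$.
\end{cor}

\begin{example}[Ground States]
Consider an Ising model with arbitrary couplings and external fields in which no two ground states differ in exactly one spin. On a triangle-free graph it has at most $2^{(1-2^{-15})N}$ ground states, by Corollary~\ref{cor:trianglefree} with constant $g_i$. On a $K_4$-free graph it can have at least $2^{N-N^{1-c}}$, as the proof of Proposition~\ref{prop:K4} shows.
\end{example}

\begin{remark}
We have not determined the best constant in Corollary~\ref{cor:trianglefree}. A single edge forces $C\ge2$, and we do not know whether $C$ has to grow with $q$.
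\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:color}}

If $A$ is a color class, then all neighbors of its vertices lie outside $A$. Hence
\begin{align*}
H(X|Y)&=H(X_{\sets V\setminus A}|Y)+H(X_A|X_{\sets V\setminus A},Y)\\
&\le(N-|A|)\log q+\sum_{i\in A}H(X_i|Y_i,X_{\neigh i}).
\end{align*}
Averaging over the $k$ classes gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Put $\kappa:=2048\,r^2q^3$. For a field $X$ with PMF $\mu$ and marginals $\mu_i$, define
\[
I_i:=I(X_i;X_{\setminus i}),\qquad m_i:=\sum_{j\in\neigh i}I(X_i;X_j).
\]
The main step compares these quantities when all $m_i$ are small.

\begin{lem}\label{lem:weak}
Let $X$ be a pairwise Gibbs field on a graph with $r$-colorable neighborhoods. If $\mu_i(a)\ge1/(2q)$ and $m_i\le1/\kappa$ for all vertices $i$ and all symbols $a$, then $\sum_iI_i\le\kappa\sum_im_i$.
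\end{lem}

We first deduce the proposition. Let $\mu$ be a pairwise Gibbs PMF on such a graph, with alphabets of size at most $q$, and set
\begin{align*}
L(\mu)&:=\textstyle\sum_i\big(\log q-H(X_i|X_{\setminus i})\big),\\
\Psi(\mu)&:=\big(N\log q-H(X)\big)+\big(\textstyle\sum_iH(X_i)-H(X)\big).
\end{align*}
We show by induction on $N$ that
\begin{equation}\label{eq:induction}
L(\mu)\le(\kappa\log_2q)\,\Psi(\mu).
\end{equation}
The case $N=0$ is trivial. Let $d_i:=\log q-H(X_i)\ge0$. Conditioning on the value of $X_i$ leaves a pairwise Gibbs field on the graph with $i$ removed. On average over this value, $L$ decreases by $d_i+I_i$, and $\Psi$ decreases by
\[
d_i+\sum_{j\ne i}I(X_i;X_j)\ge d_i+m_i .
\]
So it suffices to find one vertex with
\begin{equation}\label{eq:goodvertex}
d_i+I_i\le(\kappa\log_2q)(d_i+m_i).
\end{equation}
Since $d_i+I_i\le\log q$, any vertex with $d_i+m_i\ge1/\kappa$ will do. Suppose that there is none. The number $d_i$ is the relative entropy of $\mu_i$ with respect to the uniform distribution on $q$ symbols. Pinsker's inequality therefore gives $|\mu_i(a)-1/q|\le\sqrt{d_i/2}\le1/(2q)$. By Lemma~\ref{lem:weak}, some vertex has $I_i\le\kappa m_i$, and this vertex satisfies~\eqref{eq:goodvertex}. This proves~\eqref{eq:induction}.

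Now take a $q$-lumping of a pairwise Gibbs field. Given $Y=y$, the field $X$ is pairwise Gibbs on the alphabets $g_i^{-1}(y_i)$. Apply~\eqref{eq:induction} to this conditional field, note that the second bracket in $\Psi$ is at most the first, and average over $y$. Since $H(X_i|X_{\setminus i},Y)=H(X_i|Y_i,X_{\neigh i})$, we obtain~\eqref{eq:reverse2} with $C=2\kappa\log_2q$. Continuity extends the inequality to pairwise limit fields.\qed

\begin{IEEEproof}[Proof of Lemma~\ref{lem:weak}]
Let $\pi:=\prod_i\mu_i$. We can write
\[
\log\frac{\mu(x)}{\pi(x)}=\sum_i\phi_i(x_i)+\Phi(x),\qquad \Phi:=\sum_{\{i,j\}\in E}\phi_{ij},
\]
where $\phi_{ij}(x_i,x_j)$ has mean zero under $\pi$ in each argument when the other is fixed. If $\nu$ is any PMF with marginals $\mu_i$, then
\[
0\le D(\nu\|\mu)=D(\nu\|\pi)-D(\mu\|\pi)-\Ex_\nu\Phi+\Ex_\mu\Phi ,
\]
and hence
\begin{equation}\label{eq:variational}
\Ex_\nu\Phi\le\Ex_\mu\Phi+D(\nu\|\pi).
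\end{equation}
Define
\[
F_i:=\sum_{j\in\neigh i}\phi_{ij},\qquad e_i:=\Ex_\mu F_i,\qquad b_i:=\Ex_\pi|F_i| ,
\]
so that $\Ex_\mu\Phi=\frac12\sum_ie_i$.

\emph{Step 1: $I_i\le e_i$.} Let $\mu'$ be the product of the laws of $X_i$ and $X_{\setminus i}$. Then $\log(\mu/\mu')$ is the sum of $F_i$, a function of $x_i$, and a function of $x_{\setminus i}$. The last two terms have the same mean under $\mu$ and $\mu'$, and $\Ex_{\mu'}F_i=0$. Thus
\[
I_i\le D(\mu\|\mu')+D(\mu'\|\mu)=e_i .
\]

\emph{Step 2: $e_i\le\sqrt{8q^3m_i}\,b_i$.} Fix a symbol $a$ at $i$. For $j\in\neigh i$, let $\xi_j:=\phi_{ij}(a,x_j)$, and let $\mu_{j|a}$ be the law of $X_j$ given $X_i=a$. Put $\sigma_a^2:=\sum_j\Ex_\pi\xi_j^2$. A vector with zero sum satisfies $\|v\|_2^2\le\|v\|_1^2/2$. Together with Pinsker's inequality and the lower bound on the marginals, this yields
\begin{align*}
\chi^2(\mu_{j|a}\|\mu_j)&\le q\,\|\mu_{j|a}-\mu_j\|_1^2\\
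&\le2q\,D(\mu_{j|a}\|\mu_j)\le4q^2I(X_i;X_j).
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align*}
\Ex_\mu[F_i|X_i=a]&=\sum_{j\in\neigh i}\Ex_\pi\Big[\xi_j\Big(\frac{\mu_{j|a}}{\mu_j}-1\Big)\Big]\\
&\le2q\sqrt{m_i}\,\sigma_a .
\end{align*}
Under $\pi$, the $\xi_j$ are independent and centered, and $\max\xi_j^2\le2q\,\Ex_\pi\xi_j^2$. Since $2q\ge3$, their sum $\xi$ satisfies $\Ex_\pi\xi^4\le2q\sigma_a^4$. H\"older's inequality $\sigma_a^6\le(\Ex_\pi|\xi|)^2\,\Ex_\pi\xi^4$ then gives $\sigma_a\le\sqrt{2q}\,\Ex_\pi|\xi|$. Averaging over $a$ completes this step.

With $t_i:=\sqrt{\kappa m_i}\le1$, the result of Step~2 reads
\begin{equation}\label{eq:tb}
t_ib_i\ge16\,r\,e_i .
\end{equation}

\emph{Step 3: A trial distribution.} Fix a proper $r$-coloring of each neighborhood, allowing empty classes. Make the following independent random choices, collectively denoted by $\omega$. Each vertex becomes a \emph{source} or a \emph{receiver} with probability $1/2$, and each vertex $j$ selects one of the $r$ color classes of $\neigh j$ uniformly.

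For a receiver $i$, let $P_i$ be the set of sources whose selected class contains $i$. Given that $i$ is a receiver, each of its neighbors belongs to $P_i$ with probability $1/(2r)$. Adjacent receivers $i,i'$ have disjoint sets $P_i,P_{i'}$, because no color class contains both.

Let $F_i^\omega:=\sum_{j\in P_i}\phi_{ij}$. Write $\mathsf E_A$ for the operator that averages over $x_A$ under $\pi$, and set
\[
s_i:=\tfrac14(\mathrm{Id}-\mathsf E_{\{i\}})(\mathrm{Id}-\mathsf E_{P_i})\operatorname{sgn}F_i^\omega .
\]
Then $|s_i|\le1$ and $\mathsf E_{\{i\}}s_i=\mathsf E_{P_i}s_i=0$. The two operators in parentheses are self-adjoint and fix $F_i^\omega$, so $\Ex_\pi[s_iF_i^\omega]=\frac14\Ex_\pi|F_i^\omega|$. Define
\[
\nu_\omega(x):=\pi(x)\prod_{i\text{ receiver}}\big(1+t_is_i(x_i,x_{P_i})\big).
\]
Under $\nu_\omega$, the sources are independent, and the receivers are conditionally independent given the sources. Every marginal is $\mu_i$. The chain rule and $D\le\chi^2$ give $D(\nu_\omega\|\pi)\le\sum_{i\text{ receiver}}t_i^2$.

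The two ends of an edge are independent under $\nu_\omega$, unless one is a receiver $i$ and the other lies in $P_i$. For two receivers, this uses the disjointness noted above. Edges with independent ends contribute zero to the mean of $\Phi$, and therefore
\[
\Ex_{\nu_\omega}\Phi=\frac14\sum_{i\text{ receiver}}t_i\,\Ex_\pi|F_i^\omega| .
\]
Let $\nu$ be the average of $\nu_\omega$ over $\omega$. Given that $i$ is a receiver, the average of $F_i^\omega$ is $F_i/(2r)$. Jensen's inequality, \eqref{eq:tb}, and the convexity of $D$ yield
\[
\Ex_\nu\Phi\ge\sum_i\frac{t_ib_i}{16r}\ge\sum_ie_i,\qquad D(\nu\|\pi)\le\frac\kappa2\sum_im_i .
\]
Inserting these bounds into~\eqref{eq:variational} gives $\sum_ie_i\le\kappa\sum_im_i$. The lemma now follows from Step~1.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:global}}

We build a field in which, for every separation, one of the two sides is a function of the separator. Let $\sets H_n$ be the graph on $\F_2^n$ in which two words are adjacent if their Hamming distance exceeds $2n/3$. It is triangle-free, since the distances among three words sum to at most $2n$. Put
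\[
h:=\e{-n/18}2^n,\qquad h':=\e{-n/36}2^n .
\]

\begin{lem}\label{lem:cube}
Any two subsets of $\F_2^n$, not necessarily disjoint, with more than $h$ elements each are joined by an edge of $\sets H_n$. Moreover, for every $\gamma>0$ and all large $n$, there is a symmetric rational matrix $B$ indexed by $\F_2^n$ such that
\begin{enumerate}
\item $B_{uv}=0$ unless $u$ and $v$ are adjacent;
\item $\nul(I-B)\ge(1-\gamma)2^n$;
\item $\sum_{u,v\in A}B_{uv}^2\le\gamma|A|$ whenever $|A|\le h'$.
\end{enumerate}
\end{lem}

Fix an integer $m\ge\max\{4,3/\varepsilon\}$, and apply the lemma with $\gamma:=1/(2mk^2)$. Take $n$ so large that also $s\le kh\le h'/(2m)$.

\emph{Step 1: The graph.} Let $\graph_0$ have the $N_0:=k2^n$ vertices $(u,c)$, where $u\in\F_2^n$ and $c\in\{1,\dots,k\}$. Join $(u,c)$ and $(v,c')$ if $c\ne c'$ and $u,v$ are adjacent in $\sets H_n$. This graph is triangle-free, and $c$ is a proper coloring. The symmetric matrix
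\[
M:=I+B\otimes(J_k-I)
\]
has unit diagonal, and its other nonzero entries lie on edges. It annihilates $x\otimes y$ whenever $Bx=x$ and the entries of $y$ sum to zero. Hence
\begin{equation}\label{eq:nullM}
\nul M\ge(1-\gamma)(1-1/k)N_0 .
\end{equation}

Call a set of vertices \emph{thin} if all but at most $kh$ of its elements have the same color. Subsets of thin sets are thin. A set that is not thin has more than $h$ elements in each of two colors. Given two such sets, we can pick one of these large color classes from each so that the colors differ. Lemma~\ref{lem:cube} then shows the following.
\begin{itemize}
\item[($*$)] If no edge of $\graph_0$ joins two sets, which may overlap, then at least one of them is thin.
\end{itemize}

Next, every thin set $A$ satisfies
\begin{equation}\label{eq:nullA}
\nul M_A\le|A|/(2m).
\end{equation}
Indeed, if $|A|\le h'$, then property~3), applied to the projection of $A$ to $\F_2^n$, bounds the sum of the squared entries of $M_A-I$ by $k^2\gamma|A|=|A|/(2m)$. This sum equals the sum of the squared eigenvalues of $M_A-I$, which is at least $\nul M_A$. If $|A|>h'$, we use that a color class indexes an identity submatrix, so that $\nul M_A\le kh\le|A|/(2m)$.

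\emph{Step 2: The code.} Choose a prime $p>4N_0^2$ that divides no denominator of an entry of $M$ and no numerator of a nonzero minor. Then~\eqref{eq:nullM} and~\eqref{eq:nullA} remain true over $\F_p$. For each vertex $i$, draw $a_i\in\F_p^m$ independently and uniformly.

Call a pair $(A,z_A)$ \emph{bad} if $A$ is nonempty and thin, the vectors $z_i\in\F_p^m$, $i\in A$, are all nonzero, and
\[
\sum_{j\in A}M_{ij}z_j=0,\qquad a_i\cdot z_i=0\qquad\text{for all }i\in A .
\]
By~\eqref{eq:nullA}, the first system has at most $p^{|A|/2}$ solutions. A solution with all $z_i$ nonzero satisfies the second system with probability $p^{-|A|}$. The expected number of bad pairs is thus at most $\sum_{t\ge1}N_0^tp^{-t/2}<1$. Fix vectors $a_i$ for which there is no bad pair.

Let $\sets K$ be the linear space of all words $z$, with one symbol $z_i\in\F_p^m$ per vertex, such that $\sum_jM_{ij}z_j=0$ and $a_i\cdot z_i=0$ for every $i$. By~\eqref{eq:nullM},
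\begin{equation}\label{eq:dimK}
\dim\sets K\ge m\nul M-N_0\ge\big(m(1-1/k)-2\big)N_0 .
\end{equation}
Suppose that $A$ is thin and that $z\in\sets K$ vanishes on $\partial A$. If the set $A_1:=\{i\in A: z_i\ne0\}$ were nonempty, then $(A_1,z_{A_1})$ would be bad. So $z$ vanishes on $A$. By linearity, $z_{\partial A}$ determines $z_A$ on $\sets K$ for every thin set $A$.

\emph{Step 3: Binary symbols.} Encode $\F_p^m$ injectively by $b:=\lceil m\log_2p\rceil$ bits. Replace each vertex of $\graph_0$ by $b$ pairwise nonadjacent copies, one per bit, and each edge by a complete bipartite graph. The resulting graph $\graph$ has $N=bN_0$ vertices and is triangle-free and $k$-colorable. Let $Z$ be the encoding of a uniformly distributed word of $\sets K$.

For a set $A$ of vertices of $\graph$, let $\bar A$ be its projection to $\graph_0$. All copies of the vertices in $\partial\bar A$ lie in $\partial A$. By Step~2, $Z_A$ is a function of $Z_{\partial A}$ whenever $\bar A$ is thin. This covers all sets with $|A|\le s$, so the lumping~\eqref{eq:lift} satisfies~\eqref{eq:block} for these sets.

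Let $(A,S,A')$ be a partition with no edge between $A$ and $A'$. Then no edge joins $\bar A$ and $\bar A'$, and by~($*$) we may assume that $\bar A$ is thin. As $\partial A\subseteq S$, the variable $Z_A$ is a function of $Z_S$. It is therefore conditionally independent of $Z_{A'}$ given $Z_S$, so $Z$ is globally Markov. Finally, \eqref{eq:dimK} and $b\le(m+1)\log_2p$ give
\[
\frac{H(Z)}{N\log2}\ge\frac{m(1-1/k)-2}{m+1}\ge1-\frac1k-\varepsilon ,
\]
as required.\qed

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cube}]
We use two standard facts about the uniform distribution on $\F_2^n$. First, a function that is $1$-Lipschitz for the Hamming distance lies at least $t$ above its mean with probability at most $\e{-2t^2/n}$, and the same holds below the mean~\cite{McDiarmid}. Second, if a set has density $\alpha$ and its indicator has normalized Fourier coefficients $\theta_z$, then hypercontractivity~\cite[Ch.~9]{ODonnell} gives
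\begin{equation}\label{eq:hyper}
\sum_z\lambda^{|z|}\theta_z^2\le\alpha^{2/(1+\lambda)},\qquad0\le\lambda\le1,
\end{equation}
where $|z|$ denotes the Hamming weight.

Suppose that no edge joins the nonempty sets $A$ and $A'$. The distance to $A$ is zero on $A$, and it is at least $n/3$ on the complements of the words in $A'$. On one of these two sets, it deviates from its mean by at least $n/6$ in a fixed direction. That set has at most $h$ elements, which proves the first claim.

We construct $B$ in the form $B_{uv}=f(u+v)$. Its eigenvalues are then $\hat f(z):=\sum_xf(x)(-1)^{x\cdot z}$ for $z\in\F_2^n$. For $\tau\in[2,3]$, put
\[
f_\tau(x):=\frac{(\im\tau)^{|x|}}{(1+\im\tau)^n},\qquad\zeta_\tau:=\frac{1-\im\tau}{1+\im\tau},
\]
where $\im$ is the imaginary unit. Then $\hat f_\tau(z)=\zeta_\tau^{|z|}$ and $|\zeta_\tau|=1$. Moreover, $|f_\tau|^2$ is the PMF of $n$ independent bits with mean $\rho=\tau^2/(1+\tau^2)\in[4/5,9/10]$. All estimates below are uniform in $\tau$.

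Let $f'_\tau$ agree with $f_\tau$ for $|x|>2n/3$ and vanish elsewhere. By Hoeffding's inequality, $\sum_x|f_\tau(x)-f'_\tau(x)|^2\le\e{-\Omega(n)}$. Let $\sets W$ be the set of integers $w$ with $|w-n/2|\le n^{2/3}$. The words of any one weight $w\in\sets W$ have density $\e{-o(n)}$, and $\hat f'_\tau(z)$ depends only on $|z|$. Writing $\hat f'_\tau(w)$ for its value at weight $w$, Parseval's identity gives
\begin{equation}\label{eq:truncation}
|\hat f'_\tau(w)-\zeta_\tau^w|\le\e{-\Omega(n)},\qquad w\in\sets W .
\end{equation}

Let $R:=|\sets W|=O(n^{2/3})$ and $\tau_\ell:=2+\ell/R$ for $\ell=1,\dots,R$. Since
\[
|\zeta_\tau-\zeta_{\tau'}|=\frac{2|\tau-\tau'|}{|1+\im\tau|\,|1+\im\tau'|},
\]
the points $\zeta_{\tau_\ell}$ are at least $1/(5R)$ apart. Up to column factors of modulus one, $(\zeta_{\tau_\ell}^w)_{w\in\sets W,\ell}$ is a Vandermonde matrix. By Lagrange interpolation, the entries of its inverse have modulus at most $(10R)^R=\e{o(n)}$. By~\eqref{eq:truncation} and the Neumann series, the matrix $(\hat f'_{\tau_\ell}(w))_{w,\ell}$ is also invertible for large $n$, and the entries of its inverse are again bounded by $\e{o(n)}$. So there are $c_\ell\in\Q(\im)$ with $|c_\ell|\le\e{o(n)}$ and
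\[
\sum_\ell c_\ell\hat f'_{\tau_\ell}(w)=1\qquad\text{for all }w\in\sets W .
\]

Let $f$ be the real part of $\sum_\ell c_\ell f'_{\tau_\ell}$. It is rational and vanishes for $|x|\le2n/3$, which is property~1). As the characters are real, $\hat f(z)=1$ whenever $|z|\in\sets W$. This holds for a fraction $1-o(1)$ of all $z$, which gives property~2).

For property~3), the Cauchy--Schwarz inequality gives $f(x)^2\le\e{o(n)}\sum_\ell|f_{\tau_\ell}(x)|^2$. Let $A$ have density $\alpha\le\e{-n/36}$. Using $|1-2\rho|\le4/5$ and~\eqref{eq:hyper},
\begin{align*}
\sum_{u,v\in A}|f_\tau(u+v)|^2&=2^n\sum_z(1-2\rho)^{|z|}\theta_z^2\\
&\le2^n\alpha^{10/9}\le\e{-n/324}|A| .
\end{align*}
Hence $\sum_{u,v\in A}B_{uv}^2\le\e{-n/324+o(n)}|A|$, which is at most $\gamma|A|$ for large $n$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:K4}}

We obtain $Z$ from the minimizers of a quadratic energy of low rank. The starting point is a configuration of the type found in~\cite{Liu}. We give a version with integer coordinates.

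\begin{lem}\label{lem:bases}
For some $d$, there are a positive definite symmetric bilinear form on $\Q^d$, four orthogonal bases $\sets B_0,\dots,\sets B_3$ consisting of integer vectors, and a vector $v\in\sets B_0$ with the following property. Whenever $w_c\in\sets B_c$ for $c=1,2,3$, two of the vectors $v,w_1,w_2,w_3$ are orthogonal.
\end{lem}

Let $W$ bound the absolute values of all coordinates in these bases. Number each basis from $1$ to $d$, with $v$ first in $\sets B_0$. Fix $k\ge2$ and $\eta\in(0,1)$, and put $T:=\lceil256\,d\log(k^3/\eta)\rceil$.

For $c\le k$ and $t\le T$, draw $\sigma(c,t)\in\{0,1,2,3\}$ independently and uniformly. To each pair $(c,a)$ with $a\in\{1,\dots,d\}^T$, assign the tensor product whose $t$-th factor is the $a_t$-th vector of $\sets B_{\sigma(c,t)}$. We use the tensor product form, so two such vectors are orthogonal exactly when they have orthogonal factors in some position. In particular, distinct pairs with the same $c$ receive orthogonal vectors.

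Keep $(c,a)$ if, for all distinct $c_1,c_2,c_3$ different from $c$, there is a position $t$ with $a_t=1$ and
\[
\big(\sigma(c,t),\sigma(c_1,t),\sigma(c_2,t),\sigma(c_3,t)\big)=(0,1,2,3).
\]
The expected fraction of discarded pairs is at most $k^3(1-1/(256d))^T\le\eta$. Fix $\sigma$ so that the number $N$ of kept pairs satisfies
\begin{equation}\label{eq:count}
(1-\eta)k\,d^T\le N\le k\,d^T .
\end{equation}
Call their vectors $u_1,\dots,u_N$, and let $\graph$ join distinct $i$ and $j$ if $\langle u_i,u_j\rangle\ne0$. The label $c$ is a proper $k$-coloring. A clique of size four would have four distinct labels. The rule for keeping one of its vertices would then provide a position $t$ whose four factors contradict Lemma~\ref{lem:bases}. So $\graph$ is $K_4$-free.

As $z$ ranges over $\{0,\dots,q-1\}^N$, the integer vector $\sum_iz_iu_i$ takes at most $(2qNW^T)^{d^T}$ values. Let $b$ be a most frequent value, and let $Z$ be uniform on the words with $\sum_iz_iu_i=b$. Then
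\begin{equation}\label{eq:level}
H(Z)\ge N\log q-d^T\log(2qNW^T).
\end{equation}
The law of $Z$ is the limit, as $\beta\to\infty$, of the PMFs proportional to
\[
\exp\Big(-\beta\,\big\|\textstyle\sum_iz_iu_i-b\big\|^2\Big).
\]
Expanding the square shows that these are pairwise Gibbs on $\graph$. Furthermore,
\[
Z_i\|u_i\|^2=\langle b,u_i\rangle-\sum_{j\in\neigh i}Z_j\langle u_i,u_j\rangle ,
\]
so $Z_i$ is a function of $Z_{\neigh i}$, and~\eqref{eq:lift} applies.

For~\eqref{eq:K4a}, take $\eta=1/2$ and let $k\to\infty$. Then $T=O(\log k)$ and $k/2\le N\le k^{O(1)}$. By~\eqref{eq:count}, the term subtracted in~\eqref{eq:level} is $O(k^{-1}\log k)\,N\log q$, uniformly in $q\ge2$. For a small absolute $c>0$ and all large $k$, this is at most $N^{1-c}\log q$.

For~\eqref{eq:K4b}, fix $k$ and choose $\eta$ with $1/((1-\eta)k)<1/k+\varepsilon$. Now divide~\eqref{eq:level} by $N\log q$, use~\eqref{eq:count}, and let $q\to\infty$.\qed

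\begin{IEEEproof}[Proof of Lemma~\ref{lem:bases}]
The Hoffman--Singleton graph~\cite{HS} is triangle-free and $7$-regular on $50$ vertices, and its adjacency matrix $A$ has eigenvalues $\lambda\in\{7,2,-3\}$. The integer matrix
\[
\Gamma:=7I+A\otimes(J_3-I)
\]
has eigenvalues $7+2\lambda$ and $7-\lambda$, all of which are nonnegative. It therefore defines a positive definite form on $\Q^{150}/\ker\Gamma$, which we identify with $\Q^d$.

Let $e_{u,c}$ be the images of the unit vectors, where $u$ is a vertex and $c\in\{1,2,3\}$. For fixed $c$, they are nonzero and pairwise orthogonal. For $c\ne c'$, the vectors $e_{u,c}$ and $e_{u',c'}$ are orthogonal unless $u$ and $u'$ are adjacent. The nonzero vector $v:=\sum_ue_{u,c}$ does not depend on $c$, because $\Gamma$ annihilates the tensor product of the all-ones vector with any vector in $\Q^3$ of zero sum.

Extend $\{v\}$ to an orthogonal basis $\sets B_0$ over $\Q$, and extend each family $\{e_{u,c}\}_u$ to an orthogonal basis $\sets B_c$. For $c=1,2,3$, the vectors added to $\sets B_c$ are orthogonal to $v$. If $v,w_1,w_2,w_3$ were pairwise non-orthogonal, we would thus have $w_c=e_{u_c,c}$ for three pairwise adjacent vertices $u_1,u_2,u_3$, which is impossible. Rescaling each vector clears the denominators.
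\end{IEEEproof}

\end{document}
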